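\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\title{One Plug-in Estimator for All Measurable Almost Affine\\ Information Measures in $\infty$-Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation in countably infinite alphabets is studied for a whole class of information measures at once. The class consists of the measurable functionals that are almost affine: on a mixture with weights $t$ and $1-t$, they depart from affinity by at most a constant times the binary entropy of $t$. It contains the Shannon entropy, conditional mutual information, the divergence from a fixed distribution, and the rate-distortion and Gray--Wyner Lagrangians. We show that each such functional has, at every point of its domain, an integrable information density that linearizes it with an error controlled by the reverse I-divergence. No continuity, sign or finite entropy assumption is needed. It follows that, for i.i.d.\ data, deleting the symbols seen only once from the empirical distribution gives a plug-in estimator that is strongly consistent for the entire class. The classical plug-in estimator has this property exactly at the distributions of finite entropy. Under a power tail bound with exponent $1<p<2$, the error is $O(n^{-(1-1/p)}\log n)$ almost surely, uniformly over the normalized functionals of the class, and for one of them no estimator has a better minimax rate.
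\end{abstract}

\section{Introduction}
The simplest way to estimate an information measure is to evaluate it at the empirical distribution. In a fixed finite alphabet this rule is consistent for every continuous functional, so one argument covers entropy, mutual information and many other quantities of Shannon theory. Research on finite alphabets has therefore moved to the large alphabet regime, where the plug-in rule can be improved for particular functionals such as the entropy \citep{valiant2011,jiao2015,wu2016}.

\subsection{Infinite Alphabets}
In a countably infinite alphabet the continuity argument is not available, since the Shannon information measures are discontinuous in total variation \citep{ho2009}. Consistency has been established one type of functional at a time. \citet{antos2001} proved it for a class of additive functionals that includes the entropy, and showed that no universal rate of convergence exists. \citet{harrison2008} treated the rate-distortion function. Later work on entropy and related additive indices has provided empirical error bounds \citep{cohen2021}, normal approximations \citep{yu2026} and bias asymptotics \citep{hashino2026}, under moment or tail conditions.

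\citet{silva2017} proposed a systematic route. One first finds conditions under which $H(\mu_n)\to H(\mu)$, such as those of \citet{harremoes2007} and \citet{piera2009}, and then designs distribution estimators that satisfy them. His main case of study conditions the empirical distribution on the symbols of frequency at least $\epsilon_n$. For $\epsilon_n=n^{-\tau}$ with $0<\tau<1$, he showed that its entropy is strongly consistent whenever $H(\mu)<\infty$, which is the guarantee that the classical estimator also has.

This leaves two questions. Is there a convergence result that applies to information measures in general, including those with no closed form? And does thresholding achieve any consistency that the empirical distribution does not?

\subsection{From one convergence result to universal estimation}
We answer both questions for the measurable \emph{almost affine} functionals (Definition~\ref{def}). These are the functionals whose average value changes by at most a constant times $H(T)$ when a binary variable $T$ is revealed. The starting point is the identity
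\begin{equation}\label{eq:identity}
H(\nu)=\sum_x \nu(x)\log\frac1{\mu(x)}-D(\nu\|\mu),
\end{equation}
which underlies the analysis of \citet{silva2017}. It says that the entropy is an expectation, up to the reverse I-divergence. Theorem~\ref{th:density} shows that every functional $F$ of the class behaves in the same way, on any Polish alphabet. For each $\mu$ in its domain there is an integrable $f$ such that $F(\nu)$ differs from $\int f\,d\nu$ by at most a multiple of $D+V\log((e+D)/V)$. Here $D=D(\nu\|\mu)$ and $V$ is the total variation distance.

Plug-in estimation for the whole class then reduces to estimating means and converging in reverse I-divergence (Theorem~\ref{th:conv}). For i.i.d.\ data in a countable alphabet, the empirical distribution does both if and only if $H(\mu)<\infty$ (Theorem~\ref{th:classical}). The thresholded distribution does both for every $\mu$ if and only if $\epsilon_n\to0$ and the threshold eventually removes the symbols seen once (Theorem~\ref{th:universal}). Theorems~\ref{th:finite} and~\ref{th:rate} give a finite-length bound, and rates under a power tail bound.

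Several ideas come from other areas. Almost affinity, and the comparison of two distributions through a common part, are the basis of the continuity bounds of \citet{alicki2004} and \citet{winter2016}, which involve a dimension or an energy constraint. \citet{shirokov2022} proved dominated convergence theorems for functionals of this type under sign and semicontinuity assumptions. In functional analysis, nearly additive homogeneous maps are called quasi-linear, and the entropy is the example of \citet{ribe1979}. Scalar quasi-linear maps are close to linear ones on $L^2$ \citep{kalton1978} and on $L^\infty$ \citep{kalton1983}, and \citet{kalton1992} described entropy-like functionals on $L^1$ up to bounded errors. Our averaging step (Lemma~\ref{lem:avg}) is a relative of these results and of the soft covering argument of \citet{wyner1975}. Our use of Baire category is due to \citet{christensen1971}. What Theorem~\ref{th:density} adds is an integral representation, obtained from measurability alone, whose error vanishes at $\mu$ and is given by the I-divergence with the best possible coefficient.

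Section~\ref{sec:pre} defines the class. Sections~\ref{sec:conv}, \ref{sec:plug} and~\ref{sec:dd} state the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:final} concludes, and three auxiliary propositions are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
Let $\X$ be a Polish space and let $\cP(\X)$ be its set of probability measures, with the weak topology. In Sections~\ref{sec:plug} and~\ref{sec:dd}, $\X$ is countable and discrete. In that case $\mu(x)$ is the mass of $x$ and $A_\mu=\{x:\mu(x)>0\}$. We write $\mu(f)=\int f\,d\mu$ and
\[
V(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|,\qquad D(\nu\|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu ,
\]
with $D(\nu\|\mu)=\infty$ unless $\nu\ll\mu$. Following \citet{barron1992}, $\nu_n$ converges to $\mu$ in \emph{reverse I-divergence} if $D(\nu_n\|\mu)\to0$. By Pinsker's inequality this implies $V(\nu_n,\mu)\to0$. Logarithms are natural, $\log_+=\max(\log,0)$, and $h$ is the binary entropy function.

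\subsection{Almost affine functionals}
A set $\cD\subset\cP(\X)$ is a \emph{face} if, for every $0<t<1$, the mixture $t\mu+(1-t)\nu$ belongs to $\cD$ exactly when both $\mu$ and $\nu$ do. A face that contains $\mu$ contains every distribution with a bounded density with respect to $\mu$.

\begin{definition}\label{def}
Let $L>0$. A functional $F:\cD\to\mathbb R$ is \emph{$L$-almost affine} if its domain $\cD$ is a face and
\begin{equation}\label{eq:aa}
\big|F(t\mu+(1-t)\nu)-tF(\mu)-(1-t)F(\nu)\big|\le L\,h(t)
\end{equation}
for all $\mu,\nu\in\cD$ and $0<t<1$. It is \emph{measurable} if it is measurable for the trace on $\cD$ of the $\sigma$-field generated by the analytic subsets of $\cP(\X)$. We denote by $\cA_L(\mu)$ the measurable $L$-almost affine functionals whose domain contains $\mu$, and we set $\cA(\mu)=\bigcup_L\cA_L(\mu)$.
\end{definition}

Every Borel functional is measurable in this sense. The following Borel functionals are $1$-almost affine on the set where they are finite. In each case $T$ denotes the index of the mixture, so $H(T)=h(t)$.
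\begin{itemize}
\item Expectations $\mu(g)$ of a Borel function $g$, on $\{\mu:\mu(|g|)<\infty\}$.
\item The divergence $D(\cdot\|v)$ from a fixed $v$. Its average over the two components exceeds its value at the mixture by $I(X;T)\le h(t)$.
\item The conditional mutual information $I(X;Y|Z)$ in countable alphabets. The chain rule gives $I(X;Y|Z)+I(X;T|Y,Z)=I(X;Y|Z,T)+I(X;T|Z)$ in $[0,\infty]$, and the second term on each side lies in $[0,h(t)]$. Entropy, conditional entropy and mutual information are special cases.
\end{itemize}
The class $\cA(\mu)$ is closed under linear combinations. One can also optimize over an auxiliary variable.

\begin{proposition}\label{pro:aux}
Let $\mathbb U$ be Polish, and let $G\ge0$ be a Borel $L$-almost affine functional on a Borel face of $\cP(\X\times\mathbb U)$. Let $F(\mu)$ be the infimum of $G(P)$ over the $P$ in that face with first marginal $\mu$. Then $F$ is measurable and $L$-almost affine on the set where it is finite.
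\end{proposition}

For countable alphabets, weights $s,s'>0$ and any distortion $d\ge0$, this covers
\[
\inf_U\,\{I(X;U)+s\,\E d(X,U)\},\qquad \inf_U\,\{I(X,Y;U)+sH(X|U)+s'H(Y|U)\},
\]
which are the rate-distortion and Gray--Wyner Lagrangians. It also covers the relaxed common information $\inf_U\{I(X,Y;U)+sI(X;Y|U)\}$. It does not cover optimization under an exact Markov chain constraint.

\section{Convergence results for almost affine functionals}\label{sec:conv}
The central result extends (\ref{eq:identity}) to the whole class.

\begin{theorem}\label{th:density}
There is an absolute constant $C$ with the following property. Let $\mu\in\cP(\X)$, and let $F\in\cA_L(\mu)$ have domain $\cD$. Then there is $f\in L^1(\mu)$ with $\mu(f)=F(\mu)$ such that, for every $\nu\in\cD$ with $D(\nu\|\mu)<\infty$, we have $f\in L^1(\nu)$ and
\begin{equation}\label{eq:main}
|F(\nu)-\nu(f)|\le L\left[D(\nu\|\mu)+C\,V(\nu,\mu)\log\frac{e+D(\nu\|\mu)}{V(\nu,\mu)}\right].
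\end{equation}
\end{theorem}

We call any such $f$ an \emph{information density} of $F$ at $\mu$. The right side of (\ref{eq:main}) is increasing in $D$ and in $V\in[0,1]$, and it involves neither the size of the alphabet nor the entropy of $\mu$.

Both terms are needed. For the first, let $F=H$ and let $\mu$ be uniform on $k$ points. Some $x$ has $f(x)\ge\log k$. At $\nu=\delta_x$ the left side is then at least $\log k=D(\nu\|\mu)$, while the second term is $O(\log\log k)$. So the coefficient of $D$ cannot be reduced. For the second, let $\omega(t)=t\log(e/t)$, take a nonempty $\mathcal S\subset\cP(\X)$ with $\X$ countable, and define
\begin{equation}\label{eq:dist}
F_{\mathcal S}(\nu)=\tfrac14\,\omega\Big(\inf_{\lambda\in\mathcal S}V(\nu,\lambda)\Big).
\end{equation}
The function $\omega$ is increasing and concave on $[0,1]$, with values in $[0,1]$. For $t\le1/2$ the left side of (\ref{eq:aa}) is therefore at most $(\omega(t)+t)/4\le h(t)$, so $F_{\mathcal S}$ is $1$-almost affine. With $\mathcal S=\{\mu\}$ and $\mu$ uniform on two points, it shows that the order $V\log(1/V)$ is attained.

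The next result describes which sequences carry the functionals to their limits.

\begin{theorem}\label{th:conv}
Let $\mu\in\cP(\X)$. In i) and ii), assume that each $\nu_n$ has a bounded density with respect to $\mu$. The bound may be random and may depend on $n$.
\begin{itemize}
\item[i)] For a random sequence $(\nu_n)$, the following are equivalent: (a) for each $F\in\cA(\mu)$, $F(\nu_n)\to F(\mu)$ a.s.; (b) $D(\nu_n\|\mu)\to0$ a.s.\ and, for each $g\in L^1(\mu)$, $\nu_n(g)\to\mu(g)$ a.s.
\item[ii)] For a deterministic sequence, these conditions hold if and only if $V(\nu_n,\mu)\to0$ and $\sup_n\|d\nu_n/d\mu\|_\infty<\infty$.
\item[iii)] Let $f$ be an information density of $F\in\cA(\mu)$ at $\mu$. Then $F(\nu_n)\to F(\mu)$ for all sequences in the domain of $F$ with $D(\nu_n\|\mu)\to0$ if and only if $\mu(e^{t|f|})<\infty$ for some $t>0$.
\end{itemize}
\end{theorem}

The condition in ii) is the uniform bounding condition that \citet{piera2009} showed to be sufficient for the entropy. It is thus necessary and sufficient for the class as a whole. In a countable alphabet it implies that $F$ is determined by its values at finitely supported distributions. For $F=H$ and $f=\log(1/\mu)$, part iii) recovers the power domination criterion of \citet{harremoes2007}.

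\section{Revisiting the classical plug-in estimator}\label{sec:plug}
From now on $\X$ is countable, $X_1,X_2,\ldots$ are i.i.d.\ with law $\mu$, and $\PP_\mu$ is the law of the process. The empirical distribution of the first $n$ observations is $\hat\mu_n$. Any distribution supported on the sample has a bounded density with respect to $\mu$, so it lies in the domain of every $F\in\cA(\mu)$.

\begin{theorem}\label{th:classical}
\begin{itemize}
\item[i)] The convergence $F(\hat\mu_n)\to F(\mu)$, $\PP_\mu$-a.s., holds for every $F\in\cA(\mu)$ if and only if $H(\mu)<\infty$.
\item[ii)] There is a product distribution $\mu$ on $\N\times\N$ for which the mutual information satisfies $I(\hat\mu_n)\to\infty$, $\PP_\mu$-a.s., although $I(\mu)=0$.
\end{itemize}
\end{theorem}

Part i) extends the entropy theorem of \citet{antos2001} to the whole class and adds a converse. Part ii) is an elementary example, included because it gives the necessity in the next theorem.

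\section{The data-driven histogram-based estimator}\label{sec:dd}
For $\epsilon>0$, the estimator of \citet{silva2017} is
\[
\hat\mu_{n,\epsilon}=\hat\mu_n(\,\cdot\,|\,\Gamma_\epsilon),\qquad \Gamma_\epsilon=\{x:\hat\mu_n(x)\ge\epsilon\}.
\]
We set $\hat\mu_{n,\epsilon}=\delta_{X_1}$ if $\Gamma_\epsilon$ is empty. The choice $\epsilon=2/n$ deletes exactly the symbols seen once.

\begin{theorem}\label{th:universal}
For a sequence $(\epsilon_n)$ of positive numbers, the following are equivalent.
\begin{itemize}
\item[i)] For every distribution $\mu$ on a countable alphabet and every $F\in\cA(\mu)$,
\[
\lim_{n\to\infty}F(\hat\mu_{n,\epsilon_n})=F(\mu),\quad\PP_\mu\text{-a.s.}
\]
\item[ii)] For every $\mu$ on $\N\times\N$ with finite mutual information, $I(\hat\mu_{n,\epsilon_n})\to I(\mu)$ in probability.
\item[iii)] $\epsilon_n\to0$, and $n\epsilon_n>1$ for all large $n$.
\end{itemize}
\end{theorem}

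Thresholding therefore removes the finite entropy restriction of Theorem~\ref{th:classical}. The distribution estimate does not depend on $F$, and $F$ only has to be evaluated on finite alphabets. Moreover, no other method can estimate more almost affine functionals.

\begin{corollary}\label{cor:complete}
For an almost affine functional $F$ in a countable alphabet, the following are equivalent: (a) some estimator converges in probability to $F(\mu)$ for every $\mu$ in the domain; (b) $F$ is measurable; (c) $F(\hat\mu_{n,2/n})\to F(\mu)$, $\PP_\mu$-a.s., for every $\mu$ in the domain.
\end{corollary}

These conditions can fail. If $\mu$ has full support on $\N$, the limit of $\nu(x)/\mu(x)$ along a free ultrafilter is affine on the face where this ratio is bounded. It equals $1$ at $\mu$ and $0$ at every finitely supported $\nu$.

The convergence is uniform over dominated families.

\begin{corollary}\label{cor:uniform}
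Let $(\epsilon_n)$ satisfy condition iii) of Theorem~\ref{th:universal}, and let $G\in\cA_L(\mu)$ be nonnegative. Let $\mathcal G$ be the set of $L$-almost affine $F$ on the domain of $G$ with $|F|\le G$. Then $\sup_{F\in\mathcal G}|F(\hat\mu_{n,\epsilon_n})-F(\mu)|\to0$, $\PP_\mu$-a.s.
\end{corollary}

For example, if $I(X;Y)<\infty$, then $I(U;Y)$ is estimated uniformly over all channels from $X$ to a discrete $U$, including those chosen from the data. \citet{shamir2010} obtained bounds of this uniform type for finite alphabets.

We turn to finite sample sizes. For $s>0$ let
\[
\Lambda_n(\mu)=\sum_x\min\Big\{\mu(x),\sqrt{\mu(x)/n}\Big\},\qquad
\rho=\Lambda_n(\mu)+\sum_x\min\{\mu(x),\epsilon\}+\sqrt{s/n}.
\]
The quantity $\Lambda_n(\mu)$ is a standard bound on the mean total variation error of $\hat\mu_n$ \citep{berend2013}. It tends to zero for every $\mu$, by dominated convergence.

\begin{theorem}\label{th:finite}
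There is an absolute constant $C'$ with the following property. Let $\mu\in\cP(\X)$, $\epsilon>1/n$ and $\rho\le1/2$. With probability at least $1-2e^{-s}$, simultaneously for all $L$, all $F\in\cA_L(\mu)$ and all information densities $f$ of $F$ at $\mu$,
\[
\Big|F(\hat\mu_{n,\epsilon})-F(\mu)-\big[\hat\mu_{n,\epsilon}(f)-\mu(f)\big]\Big|\le C'L\,\rho\log\frac1\rho .
\]
\end{theorem}

Up to a remainder that depends on $F$ only through $L$, the plug-in error is thus the error of a trimmed sample mean. To obtain rates, we call $F$ \emph{normalized} at $\mu$ if $F\in\cA_1(\mu)$ and $|F(\delta_x)|\le1$ for all $x\in A_\mu$. We write $\cA^*(\mu)$ for this set. It contains the entropy and conditional mutual information when they are finite.

\begin{theorem}\label{th:rate}
Let $\X=\N$ and $p>1$. Put $r_n=n^{-(1-1/p)}\log n$ if $p<2$, and $r_n=n^{-1/2}\log^2n$ if $p\ge2$.
\begin{itemize}
\item[i)] Suppose that $\mu(x)\le kx^{-p}$ for all $x$. There are $K$ and $N$, depending only on $k$ and $p$, such that for $n\ge N$, with probability at least $1-2n^{-2}$,
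\[
\sup_{F\in\cA^*(\mu)}\big|F(\hat\mu_{n,2/n})-F(\mu)\big|\le K r_n .
\]
In particular this supremum is $O(r_n)$, $\PP_\mu$-a.s.
\item[ii)] Let $p<2$, $\mu_0(x)=x^{-p}/\zeta(p)$ and $\mathcal T_p=\{\mu:\frac12\mu_0\le\mu\le\frac32\mu_0\}$. There are $c>0$ and one functional $F$ on $\cP(\N)$, normalized at every $\mu$, such that for all large $n$
\[
\inf_{\hat F_n}\ \sup_{\mu\in\mathcal T_p}\ \PP_\mu\big(|\hat F_n-F(\mu)|\ge c\,r_n\big)\ge\frac25 .
\]
The infimum is over all estimators based on $X_1,\ldots,X_n$.
\end{itemize}
\end{theorem}

For the entropy under two-sided power tail bounds, \citet[Th.~5]{silva2017} obtained the exponent $(1-1/p)/(2+1/p)$ with a larger threshold. Part i) has the better exponent $\min\{1-1/p,1/2\}$, needs only an upper tail bound, and holds for all normalized functionals together. For the entropy alone, that exponent was already known in mean square for the classical estimator \citep[Th.~7]{antos2001}, with no logarithm when $p<2$. Part ii) shows that for $p<2$ the logarithm is unavoidable for the class.

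\section{Proofs of the Main results}\label{sec:proofs}
\subsection{Theorem \ref{th:density}}
Dividing $F$ by $L$, we assume that $L=1$. Let $\cK$ be the cone of nonnegative multiples of elements of $\cD$. Since $\cD$ is a face, $\cK$ is closed under finite sums and contains every nonnegative measure dominated by one of its elements. Write $|a|$ for the mass of $a\in\cK$, and put $\Phi(a)=|a|F(a/|a|)$ and $\Phi(0)=0$. If $a=a_1+\dots+a_k$ in $\cK$, induction on (\ref{eq:aa}) gives
\begin{equation}\label{eq:split}
\Big|\Phi(a)-\sum_{i}\Phi(a_i)\Big|\le\sum_i|a_i|\log\frac{|a|}{|a_i|}\le|a|\log k .
\end{equation}
For $k=2$ the middle term is at most $2\sqrt{|a_1||a_2|}$, because $\log(1+u)\le\sqrt u$.

\subsubsection{Vanishing tails}
This is the only step that uses measurability.

\begin{lemma}\label{lem:tail}
If $u_1\ge u_2\ge\cdots$ in $\cK$ and $|u_n|\to0$, then $\Phi(u_n)\to0$.
\end{lemma}
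\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the claim holds. So we may assume that $|u_n|\le2^{-n}$. Put $b_j=u_j-u_{j+1}$, so that $u_n=\sum_{j\ge n}b_j$. For $B\subset\N$ define
\[
t_n(B)=\sum_{j\in B,\,j<n}\Phi(b_j)+\Phi\Big(\sum_{j\in B,\,j\ge n}b_j\Big).
\]
By (\ref{eq:split}), $|t_{n+1}(B)-t_n(B)|\le2^{-n}$, and $|t_n(B\cup B')-t_n(B)-t_n(B')|\le2^{-n}$ for disjoint $B,B'$. Hence $t=\lim t_n$ exists and is finitely additive, with $t(\{j\})=\Phi(b_j)$.

The map $B\mapsto\sum_{j\in B,j\ge n}b_j$ is continuous on $\{0,1\}^\N$ for the variation norm. So is its normalization, on the open set where it is nonzero. Continuous preimages of analytic sets are analytic, and analytic sets have the Baire property \citep[Th.~21.6]{kechris1995}. Thus each $t_n$ has the Baire property, and so does $t$. Proposition~\ref{pro:baire} in Appendix~\ref{app:baire} gives $t(\N)=\sum_j\Phi(b_j)$. Therefore $\Phi(u_n)=t_n(\N)-\sum_{j<n}\Phi(b_j)\to0$.
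\end{proof}

\subsubsection{From entropy to mutual information}
Inequality (\ref{eq:split}) charges a mixture the entropy of its weights. We now replace this by the average divergence of its components.

\begin{lemma}\label{lem:avg}
Let $a$ be a random element of $\cK$ with finitely many values. Suppose that $a\le K\mu$ and $m=\E|a|>0$. Then
$|\E\Phi(a)-\Phi(\E a)|\le m\,(\log(K/m)+24)$.
\end{lemma}
\begin{proof}
Take $b,b'\in\cK$. Put $c=b\wedge b'$, $u=b-c$, $u'=b'-c$, and $\Delta=|u|+|u'|=\|b-b'\|$, the variation norm. Apply (\ref{eq:split}) to the four sums $2c+(u+u')$, $u+u'$, $c+u$ and $c+u'$. This gives
\begin{align}
|\Phi(b+b')-\Phi(b)-\Phi(b')|&\le2\sqrt{2|c|\Delta}+\Delta+2\sqrt{|c||u|}+2\sqrt{|c||u'|}\nonumber\\
&\le5\sqrt{(|b|+|b'|)\,\Delta},\label{eq:second}
\end{align}
since $2|c|+\Delta=|b|+|b'|$.

Let $S_N$ be the average of $N$ independent copies of $a$, and let $S_N'$ be an independent copy of $S_N$. With $g=da/d\mu\in[0,K]$,
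\[
\E\|S_N-S_N'\|\le\int\sqrt{2\,\E g^2/N}\,d\mu\le\sqrt{2Km/N}.
\]
Let $N_0=\lceil2K/m\rceil$. Then $N_0\le3K/m$, because $m\le K$. By (\ref{eq:split}), $|\E\Phi(S_{N_0})-\E\Phi(a)|\le m\log N_0$. For $N=2^kN_0$ we have $\E\|S_N-S_N'\|\le m2^{-k/2}$. Since $S_{2N}$ has the law of $(S_N+S_N')/2$, inequality (\ref{eq:second}) and Cauchy--Schwarz give
\[
|\E\Phi(S_{2N})-\E\Phi(S_N)|\le\tfrac52\sqrt{2m\cdot m2^{-k/2}}=\tfrac5{\sqrt2}\,m\,2^{-k/4}.
\]
These bounds sum over $k\ge0$ to less than $22.3\,m$, and $22.3+\log3<24$.

It remains to show that $\E\Phi(S_N)\to\Phi(\E a)$. Let $b_1,\ldots,b_r$ be the values of $a$. For probability vectors $\pi,\pi'$ put $c=\sum_i\min(\pi_i,\pi_i')b_i$. By (\ref{eq:split}), as $\pi'\to\pi$,
\[
\Phi\Big(\sum_i\pi_ib_i\Big)=\Phi(c)+\sum_i(\pi_i-\pi_i')_+\Phi(b_i)+o(1)=\Phi(c)+o(1),
\]
and the same holds with $\pi$ and $\pi'$ exchanged. So $\pi\mapsto\Phi(\sum_i\pi_ib_i)$ is continuous on the compact simplex, and the law of large numbers finishes the proof.
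\end{proof}

\begin{lemma}\label{lem:cond}
Let $\nu$ be a random element of $\cD$ with finitely many values, and suppose that $J=\E D(\nu\|\mu)<\infty$. Then
$|\E F(\nu)-F(\E\nu)|\le J+3\log(2+J)+29$.
\end{lemma}
\begin{proof}
For $j\ge0$ let $a_j$ be the restriction of $\nu$ to the set where $\lfloor\log_+(d\nu/d\mu)\rfloor=j$. Then $a_j\le e^{j+1}\mu$. The numbers $m_j=\E|a_j|$ form a distribution $m$. Since $u\log(1/u)\le1/e$, its mean satisfies
\[
\bar J=\sum_jjm_j\le\E\int\log_+\frac{d\nu}{d\mu}\,d\nu\le J+1 .
\]
Comparison with the geometric distribution of the same mean gives $H(m)\le1+\log(1+\bar J)$.

Put $u_n=\sum_{j\ge n}a_j$. By (\ref{eq:split}) and the concavity of the entropy, both
\[
\Big|\E\Phi(\nu)-\sum_{j<n}\E\Phi(a_j)-\E\Phi(u_n)\Big|\quad\text{and}\quad
\Big|\Phi(\E\nu)-\sum_{j<n}\Phi(\E a_j)-\Phi(\E u_n)\Big|
\]
are at most $H(m)$. By Lemma~\ref{lem:tail}, $\E\Phi(u_n)$ and $\Phi(\E u_n)$ tend to zero. By Lemma~\ref{lem:avg},
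\[
\sum_j|\E\Phi(a_j)-\Phi(\E a_j)|\le\sum_jm_j\Big(j+25+\log\frac1{m_j}\Big)=\bar J+25+H(m).
\]
The total is at most $\bar J+25+3H(m)\le J+29+3\log(2+J)$.
\end{proof}

\subsubsection{Construction of the information density}
Let $\cK_\mu\subset\cK$ be the cone over the face $\{\nu\in\cD:D(\nu\|\mu)<\infty\}$. Define
\[
R(z)=z+5\log(3+z)+30,\qquad Q(a)=|a|\,R\big(D(a/|a|\,\|\,\mu)\big),\qquad Q(0)=0 .
\]
We claim that every finite decomposition $a=\sum_ia_i$ in $\cK_\mu$ satisfies
\begin{equation}\label{eq:decomp}
\Big|\Phi(a)-\sum_i\Phi(a_i)\Big|\le\sum_iQ(a_i).
\end{equation}
By homogeneity assume that $|a|=1$. Let $\nu$ equal $a_i/|a_i|$ with probability $|a_i|$, and let $M=\lfloor D(\nu\|\mu)\rfloor$. Since $\sum_{j\ge0}1/((j+1)(j+2))=1$, inequality (\ref{eq:split}) gives
\[
\big|F(\E\nu)-\E F(\E[\nu|M])\big|\le H(M)\le\E\log\big((M+1)(M+2)\big).
\]
Lemma~\ref{lem:cond}, applied conditionally on $M$, gives
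\[
\big|F(\E[\nu|M])-\E[F(\nu)|M]\big|\le M+30+3\log(3+M).
\]
Together these bound the left side of (\ref{eq:decomp}) by $\E R(M)$, which proves the claim.

On the vector space $\cK_\mu-\cK_\mu$ define
\[
P(z)=\inf\Big\{\sum_i\big[\Phi(a_i)+Q(a_i)\big]-\sum_j\big[\Phi(b_j)-Q(b_j)\big]\ :\ z=\sum_ia_i-\sum_jb_j\Big\},
\]
where the infimum is over finite families in $\cK_\mu$. By (\ref{eq:decomp}), every representation of $0$ has a nonnegative value. Joining any representation of $z$ to a fixed representation of $-z$ then shows that $P(z)>-\infty$. Thus $P$ is a real sublinear functional, and the Hahn--Banach theorem gives a linear $\ell\le P$. Evaluating this inequality at $a$ and at $-a$ yields
\begin{equation}\label{eq:coarse}
|\Phi(a)-\ell(a)|\le Q(a),\qquad a\in\cK_\mu .
\end{equation}

Let $u_n=g_n\mu$ decrease in $\cK_\mu$, with $|u_n|\to0$. By dominated convergence,
\[
|u_n|\,D(u_n/|u_n|\,\|\,\mu)\le\int g_n\log_+g_n\,d\mu+|u_n|\log\frac1{|u_n|}\longrightarrow0 .
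\]
Since $R$ grows linearly, $Q(u_n)\to0$. Lemma~\ref{lem:tail} and (\ref{eq:coarse}) then give $\ell(u_n)\to0$.

It follows that $A\mapsto\ell(1_A\mu)$ is a finite signed measure, absolutely continuous with respect to $\mu$. Let $f_0\in L^1(\mu)$ be its density. Given $a=g\mu\in\cK_\mu$, take nonnegative simple functions $g_n\uparrow g$. Then
\[
\int(f_0)_+\,g_n\,d\mu=\ell(1_{\{f_0>0\}}g_n\mu)\longrightarrow\ell(1_{\{f_0>0\}}a),
\]
and similarly for the negative part. By monotone convergence, $f_0\in L^1(a)$ and $\ell(a)=a(f_0)$. We set $f=f_0+F(\mu)-\mu(f_0)$.

\subsubsection{Localization}
Let $\nu\in\cD$, $\nu\ne\mu$, with $D=D(\nu\|\mu)<\infty$ and $V=V(\nu,\mu)$. Write
\begin{equation}\label{eq:jordan}
\nu=c+a^+,\qquad\mu=c+a^-,\qquad c=\nu\wedge\mu,\qquad|a^+|=|a^-|=V .
\end{equation}
With $g=d\nu/d\mu$, we have
\[
\int_{g>1}(g-1)\log(g-1)\,d\mu\le\int_{g>1}g\log g\,d\mu\le D+\int_{g<1}(1-g)\,d\mu=D+V .
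\]
Using this and $a^-\le\mu$, we obtain
\begin{equation}\label{eq:parts}
D(a^+/V\,\|\,\mu)\le\frac DV+1+\log\frac1V,\qquad D(a^-/V\,\|\,\mu)\le\log\frac1V .
\end{equation}
The map $\Psi=\Phi-\ell$ satisfies (\ref{eq:split}), and $F(\nu)-\nu(f)=\Psi(\nu)-\Psi(\mu)$. Splitting $\nu$ and $\mu$ as in (\ref{eq:jordan}) cancels $\Psi(c)$. Hence, by (\ref{eq:coarse}) and (\ref{eq:parts}),
\[
|F(\nu)-\nu(f)|\le2h(V)+V R\Big(\frac DV+1+\log\frac1V\Big)+VR\Big(\log\frac1V\Big).
\]
Now $h(V)\le V\log(e/V)$ and $4+D/V+\log(1/V)\le(4+D)/V$. So the right side is at most $D+CV\log((e+D)/V)$ for an absolute constant $C$. \qed

\subsection{Theorem \ref{th:conv}}
\begin{proof}
i) Condition (b) implies (a) by (\ref{eq:main}) and Pinsker's inequality. Conversely, $D(\cdot\|\mu)$ and $\nu\mapsto\nu(g)$ belong to $\cA(\mu)$.

ii) The norm of $g\mapsto\nu_n(g)$ on $L^1(\mu)$ is $\|d\nu_n/d\mu\|_\infty$. So (b) implies the two stated conditions, by Pinsker's inequality and the uniform boundedness principle. Conversely, under these conditions the densities are uniformly bounded and tend to $1$ in $\mu$-probability. Then (b) follows by dominated convergence.

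iii) Suppose that $\mu(e^{t|f|})\le B<\infty$. Apply the variational inequality $t\lambda(|f|)\le D(\lambda\|\mu)+\log B$ to $\lambda=a^\pm/V$. By (\ref{eq:parts}),
\begin{equation}\label{eq:dv}
t\,|\nu(f)-\mu(f)|\le D+V+2V\log(B/V).
\end{equation}
Together with (\ref{eq:main}), this proves the convergence.

Suppose instead that $\mu(e^{t|f|})=\infty$ for all $t>0$. After replacing $F$ by $-F$ if necessary, $\mu(e^{tf})=\infty$ for all $t>0$. For each $k$ choose $M$ with $Z=\mu(e^{f/k}1_{\{0\le f\le M\}})\ge e^k$. Let $\lambda_k$ have the bounded density $Z^{-1}e^{f/k}1_{\{0\le f\le M\}}$. Then $\lambda_k(f)\ge kD(\lambda_k\|\mu)+k^2$. Put $\theta_k=1/\lambda_k(f)$ and $\nu_k=(1-\theta_k)\mu+\theta_k\lambda_k$. By convexity $D(\nu_k\|\mu)\le1/k$, whereas $\nu_k(f)\to\mu(f)+1$. By (\ref{eq:main}), $F(\nu_k)\to F(\mu)+1$.
\end{proof}

\subsection{Theorem \ref{th:classical}}
\begin{proof}
We use twice the fact that the negative terms of an I-divergence sum to at least $-1/e$.

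i) By Theorem~\ref{th:conv} and the strong law of large numbers, it suffices to show that $D(\hat\mu_n\|\mu)\to0$ a.s.\ exactly when $H(\mu)<\infty$. Let $Y_i=\log(1/\mu(X_i))$. By (\ref{eq:identity}), $D(\hat\mu_n\|\mu)=\frac1n\sum_{i\le n}Y_i-H(\hat\mu_n)$. If $H(\mu)<\infty$, the average tends to $H(\mu)$, and $\liminf H(\hat\mu_n)\ge H(\mu)$ by Fatou's lemma. So the divergence tends to zero.

If $H(\mu)=\infty$, the second Borel--Cantelli lemma gives $\limsup Y_n/n=\infty$ a.s. Keeping only the term $x=X_n$ among the positive terms gives $D(\hat\mu_n\|\mu)\ge(Y_n-\log n)/n-1$. So the divergence is a.s.\ unbounded.

ii) Let $v$ be uniform on each block $[2^j,2^{j+1})$, $j\ge1$, with $v([2^j,\infty))=j^{-1/3}$. Let $\mu=v\otimes v$ and $m=\lceil4\log_2n\rceil$. Call a symbol large if it is at least $2^m$. Each large symbol has mass at most $n^{-4}$, so the probability that some large symbol is repeated within either coordinate is at most $n^{-2}$. By Hoeffding's inequality, the fraction of observations with two large coordinates is at least $m^{-2/3}/2$, except with probability $\exp(-nm^{-4/3}/2)$. Both bounds are summable in $n$. Outside these events, each such observation contributes $(\log n)/n$ to $I(\hat\mu_n)$. Hence, almost surely, $I(\hat\mu_n)\ge\frac12m^{-2/3}\log n-1$ for all large $n$, and this tends to infinity.
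\end{proof}

\subsection{Theorem \ref{th:universal} and its corollaries}
\begin{proof}[Proof of Theorem~\ref{th:universal}]
Assume iii), and write $\nu_n=\hat\mu_{n,\epsilon_n}$. With $s=2\log n$ we have $\rho\to0$. Proposition~\ref{pro:dev} in Appendix~\ref{app:dev} and the Borel--Cantelli lemma give $D(\nu_n\|\mu)\to0$ and $\hat\mu_n(\Gamma_{\epsilon_n})\to1$ a.s. In particular $\nu_n(x)\to\mu(x)$ for each $x$, and eventually $\nu_n\le2\hat\mu_n$. For $g\in L^1(\mu)$ and a finite set $A$, the strong law of large numbers then gives
\[
\limsup_n|\nu_n(g)-\mu(g)|\le3\,\mu(|g|1_{A^c})\quad\text{a.s.}
\]
Letting $A$ increase to $\X$ shows that $\nu_n(g)\to\mu(g)$ a.s. Theorem~\ref{th:conv} now gives i).

Clearly i) implies ii). Assume ii). If $n\epsilon_n\le1$ infinitely often, then $\nu_n=\hat\mu_n$ for those $n$, which contradicts Theorem~\ref{th:classical} ii). If $\epsilon_n\ge\delta>0$ infinitely often, let $\mu$ be uniform on $k>\max(1,1/\delta)$ diagonal points. Along those $n$ the set $\Gamma_{\epsilon_n}$ is a.s.\ eventually empty, so $I(\nu_n)=0$ while $I(\mu)=\log k$. This is again a contradiction, so iii) holds.
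\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Theorem~\ref{th:universal} shows that (b) implies (c), and (c) clearly implies (a). Under (a), with estimators $\hat F_n$, we have $\arctan F(\mu)=\lim_n\E_\mu\arctan\hat F_n$ on the domain. Each expectation is continuous in total variation, which metrizes the weak topology in a countable alphabet. So $F$ is Borel on its domain.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Almost surely, $V=V(\nu_n,\mu)\to0$ and $G(\nu_n)\to G(\mu)$. Decompose $\nu_n$ and $\mu$ as in (\ref{eq:jordan}), and let $\Phi_G$ be the homogeneous extension of $G$. For $F\in\mathcal G$, inequality (\ref{eq:aa}) gives
\[
|F(\nu_n)-F(\mu)|\le2Lh(V)+\Phi_G(a^+)+\Phi_G(a^-).
\]
Let $g$ be an information density of $G$ at $\mu$. By (\ref{eq:main}) at $a^-/V$ and (\ref{eq:parts}), $\Phi_G(a^-)\le a^-(|g|)+L(C+1)\omega(V)$. This tends to zero, because $a^-\le\mu$ and $|a^-|\to0$. Finally, $\Phi_G(a^+)\le G(\nu_n)-G(\mu)+\Phi_G(a^-)+2Lh(V)\to0$.
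\end{proof}

\subsection{Theorem \ref{th:finite}}
\begin{proof}
On the event of Proposition~\ref{pro:dev}, which does not depend on $F$, we have $D(\hat\mu_{n,\epsilon}\|\mu)\le12\rho\le6$ and $V(\hat\mu_{n,\epsilon},\mu)\le2\rho\le1$. Insert these bounds in (\ref{eq:main}), and use $\mu(f)=F(\mu)$ and $\log(1/\rho)\ge\log2$.
\end{proof}

\subsection{Theorem \ref{th:rate}}
\begin{proof}
\textbf{Upper bound.} All implicit constants depend only on $k$ and $p$. Let $F\in\cA^*(\mu)$ have information density $f$. Taking $\nu=\delta_x$ in (\ref{eq:main}) gives
\[
|f(x)|\le(C+1)\Big(1+\log\frac1{\mu(x)}\Big),\qquad x\in A_\mu .
\]
Put $\tau=(1-1/p)/2$ and $t=\tau/(C+1)$. Then $\mu(e^{t|f|})\le e^\tau\sum_x\mu(x)^{1-\tau}=O(1)$, since $p(1-\tau)>1$. On the event of Proposition~\ref{pro:dev}, inequalities (\ref{eq:main}) and (\ref{eq:dv}) therefore bound the error by $O(\rho\log(1/\rho))$, uniformly in $F$.

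Take $\epsilon=2/n$ and $s=2\log n$. Then $\rho\le3\Lambda_n(\mu)+\sqrt{2\log n/n}$, and
\[
\Lambda_n(\mu)\le\sqrt{k/n}\sum_{x\le n^{1/p}}x^{-p/2}+k\sum_{x>n^{1/p}}x^{-p}.
\]
Hence $\rho=O(n^{-(1-1/p)})$ for $p<2$, and $\rho=O(n^{-1/2}\log n)$ for $p\ge2$. This proves the bound. The almost sure statement follows from the Borel--Cantelli lemma.

\medskip\noindent
\textbf{Lower bound.} We use linear codes with large dual distance, a standard source of hard instances in property testing \citep{bensasson2005}. Let $m$ range over the sufficiently large powers of two. A Hamming ball of radius $m/10$ contains at most $2^{0.47m}$ words. So the Gilbert--Varshamov bound gives a binary linear code of length $m$, dimension $m/2$ and minimum distance greater than $m/10$. Let $\mathcal C_m$ be its dual, written in $\{\pm1\}^m$. It has $2^{m/2}$ words, and any set of at most $m/10$ coordinates of a uniform word of $\mathcal C_m$ is uniformly distributed \citep{macwilliams1977}.

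Let $\gamma=4^{-p}/(2\zeta(p))$. For $\sigma\in\{\pm1\}^m$ define
\[
\mu_{m,\sigma}=\mu_0+\gamma m^{-p}\sum_{i=1}^m\sigma_i\,(\delta_{2m+2i-1}-\delta_{2m+2i})\in\mathcal T_p .
\]
Let $\mathcal S$ be the set of all $\mu_{m,\sigma}$ with $\sigma\in\mathcal C_m$, over all $m$. Let $F=F_{\mathcal S}$ as in (\ref{eq:dist}). This functional is continuous, normalized, and independent of $n$.

The blocks $(2m,4m]$ are disjoint, so $V(\mu_{m,\sigma},\mu_{m',\sigma'})\ge\gamma m^{1-p}$ when $m'\ne m$. When $m'=m$, this distance is $2\gamma m^{-p}$ times the Hamming distance. Thus, if $\sigma$ is farther than $m/10$ from $\mathcal C_m$,
\begin{equation}\label{eq:gap}
F(\mu_{m,\sigma})\ge2\Delta_m,\qquad\Delta_m=\tfrac18\,\omega(\gamma m^{1-p}/5).
\end{equation}

Given a large $n$, let $m$ be the least power of two with $m^p\ge100n$. Then $\Delta_m\ge c\,r_n$. Consider two priors: $\sigma$ uniform on $\mathcal C_m$, and $\sigma$ uniform on $\{\pm1\}^m$. Under the first, $F=0$. Under the second, (\ref{eq:gap}) holds with probability at least $1-2^{-0.03m}\ge9/10$.

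The block $(2m,4m]$ has mass at most $m^{1-p}$. By Markov's inequality, it receives more than $m/10$ observations with probability at most $1/10$. The likelihood of any other sample depends on at most $m/10$ signs, so it has the same average under both priors. The two laws of the sample are therefore within $1/10$ in total variation, and the two error probabilities of the test $\{\hat F_n\ge\Delta_m\}$ sum to at least $9/10$. It follows that the two probabilities of $\{|\hat F_n-F|\ge\Delta_m\}$ sum to at least $8/10$, so one of them is at least $2/5$.
\end{proof}

\section{Summary and Final Remarks}\label{sec:final}
The route from convergence results to estimation, proposed by \citet{silva2017} for the entropy, works for every measurable almost affine functional. The reason is that the defining inequality improves itself. By Lemma~\ref{lem:cond} with $\mu=\E\nu$, if revealing a binary variable changes the functional by at most its entropy, then revealing any finite-valued $U$ changes it by at most $I(X;U)+3\log(2+I(X;U))+29$. Duality turns this into an information density. Consistency for the whole class then comes down to the law of large numbers and to convergence in reverse I-divergence. For i.i.d.\ data in a countable alphabet, only the symbols seen once can prevent the empirical distribution from converging in that sense.

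The results have three limits. They concern points where the functional is finite. They make no claim for quantities defined by exact Markov chain constraints, such as Wyner's common information. Finally, the rate in Theorem~\ref{th:rate} is shown to be optimal only for $p<2$ and for the hardest functional of the class, so particular functionals may admit faster estimators.

\appendix
\section{Proposition \ref{pro:aux}}
\begin{proof}
Let $\mu=t\mu_1+(1-t)\mu_2$ with $0<t<1$. If $P_1$ and $P_2$ are feasible for $\mu_1$ and $\mu_2$, their mixture is feasible for $\mu$. So $F(\mu)\le tF(\mu_1)+(1-t)F(\mu_2)+Lh(t)$.

If $P$ is feasible for $\mu$, put $dP_i(x,u)=\frac{d\mu_i}{d\mu}(x)\,dP(x,u)$. Then $P=tP_1+(1-t)P_2$, so each $P_i$ lies in the face and is feasible for $\mu_i$. Hence $G(P)\ge tF(\mu_1)+(1-t)F(\mu_2)-Lh(t)$.

These two inequalities show that $\{F<\infty\}$ is a face and that (\ref{eq:aa}) holds. Each set $\{F<c\}$ is a continuous image of the Borel set $\{G<c\}$, so it is analytic.
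\end{proof}

\section{Proposition \ref{pro:baire}}\label{app:baire}
This is a form of a theorem of \citet{christensen1971}. We include a proof because our set function is not known in advance to be bounded.

\begin{proposition}\label{pro:baire}
Let $t$ be a real, finitely additive function on the subsets of $\N$, with the Baire property on $\{0,1\}^\N$. Then $\sum_j|t(\{j\})|<\infty$ and $t(\N)=\sum_jt(\{j\})$.
\end{proposition}
\begin{proof}
For some $M$ the set $\{|t|\le M\}$ is nonmeager. It is therefore comeager in a cylinder $U$ that fixes the first $n$ coordinates. Let $E$ be a finite set of integers larger than $n$. The map $B\mapsto B\cup E$ is a homeomorphism between the nonempty open sets $\{B\in U:B\cap E=\emptyset\}$ and $\{B\in U:E\subset B\}$. So some $B$ disjoint from $E$ has $|t(B)|\le M$ and $|t(B\cup E)|\le M$. Hence $|t(E)|\le2M$, which proves the absolute convergence.

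The function $t'(B)=t(B)-\sum_{j\in B}t(\{j\})$ is finitely additive, has the Baire property, and is unchanged by finite modifications of $B$. By the topological zero-one law \citep[Th.~8.47]{kechris1995}, each set $\{t'<z\}$ is meager or comeager. So $t'$ equals a constant $c$ on a comeager set. For $k=2,3$, the map that sends a coloring in $\{1,\ldots,k\}^\N$ to one of its color classes is continuous and open, so it pulls comeager sets back to comeager sets. Thus $\N$ can be partitioned into $k$ sets on each of which $t'=c$. Therefore $t'(\N)=2c=3c$, and $t'(\N)=0$.
\end{proof}

\section{Proposition \ref{pro:dev}}\label{app:dev}
\begin{proposition}\label{pro:dev}
Let $\X$ be countable, $\epsilon>1/n$ and $\rho\le1/2$. With probability at least $1-2e^{-s}$,
\[
\hat\mu_n(\Gamma_\epsilon)\ge1-\rho,\qquad V(\hat\mu_{n,\epsilon},\mu)\le2\rho,\qquad D(\hat\mu_{n,\epsilon}\|\mu)\le12\rho .
\]
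\end{proposition}
\begin{proof}
Let $V_n=V(\hat\mu_n,\mu)=\sum_x(\mu(x)-\hat\mu_n(x))_+$. Then $\E V_n\le\Lambda_n(\mu)$, and changing one observation changes $V_n$ by at most $1/n$. By the bounded differences inequality \citep{mcdiarmid1989}, $V_n\le\Lambda_n(\mu)+\sqrt{s/n}$ with probability at least $1-e^{-s}$. On this event $Z=\hat\mu_n(\Gamma_\epsilon)$ satisfies
\[
1-Z\le\sum_x\min\{\hat\mu_n(x),\epsilon\}\le\sum_x\min\{\mu(x),\epsilon\}+V_n\le\rho ,
\]
and $V(\hat\mu_{n,\epsilon},\mu)\le1-Z+V_n\le2\rho$.

For $x\in A_\mu$ let $N_x=n\hat\mu_n(x)$ and $\lambda_x=n\mu(x)$. Define
\[
W_x=1_{\{N_x\ge2\}}\,N_x\log_+\frac{N_x}{e^2\lambda_x},\qquad W=\sum_xW_x .
\]
Since $\PP_\mu(N_x=k)\le(e\lambda_x/k)^k$,
\[
\E e^{W_x/2}\le1+\sum_{k\ge2,\ k>e^2\lambda_x}\Big(\frac{\lambda_x}k\Big)^{k/2}
\le1+\frac{\min(\lambda_x,1)}2\sum_{k\ge2}e^{-(k-2)}\le1+\min(\lambda_x,1).
\]
This is where the symbols seen once must be excluded: the term $k=1$ would be $\sqrt{\lambda_x}$, which need not be summable in $x$.

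Each $W_x$ is a nondecreasing function of $N_x$, and multinomial counts are negatively associated \citep{joagdev1983}. So the expectation of any finite product of the $e^{W_x/2}$ is at most the product of their expectations. By monotone convergence,
\[
\E e^{W/2}\le\exp\Big(\sum_x\min(\lambda_x,1)\Big)\le e^{n\Lambda_n(\mu)} .
\]
Thus, with probability at least $1-e^{-s}$, $W/n\le2(\Lambda_n(\mu)+s/n)\le2\rho$.

For $u>0$ we have $u\log u\le u\log_+(u/e^2)+3(u-1)_+$. Apply this to $u=\hat\mu_n(x)/\mu(x)$, and note that $N_x\ge2$ on $\Gamma_\epsilon$. On the intersection of the two events,
\[
D(\hat\mu_{n,\epsilon}\|\mu)=\frac1Z\sum_{x\in\Gamma_\epsilon}\hat\mu_n(x)\log\frac{\hat\mu_n(x)}{\mu(x)}+\log\frac1Z
\le2\Big(\frac Wn+3V_n\Big)+2\rho\le12\rho .\qedhere
\]
\end{proof}

\end{document}
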